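\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\E}{\mathbb{E}}

\title{The Minimal Refereed Mechanism: a Short Proof of Strong Truthfulness with an Ideal Hash Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Minimal Refereed Mechanism (MRM) of Kong, Peikert, Schoenebeck and Tao, a weak verifier pays two rational agents to run a program. Their main theorem says that honest play is a Nash equilibrium and that both agents report correctly in every Nash equilibrium. We derive both statements from one inequality, which is checked by a table with three rows. The mechanism, the payments and the form of the bound on the security parameter are unchanged. We work in their idealized model, which we spell out as three assumptions: unqueried hash values are unpredictable, the correct Merkle tree contains no collision, and building that tree costs at least the honest effort, with unrelated hashing costing extra.
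\end{abstract}

\section{Introduction}
A verifier who cannot run a program can hire two agents and compare their results. The danger is that both skip the work and submit the same wrong result. Kong, Peikert, Schoenebeck and Tao~\cite{KPST} remove this danger by adding a logarithmic-time arbitration process with a large prize for the winner. For an idealized hash function, they prove that the resulting mechanism is \emph{strongly truthful}: honesty is an equilibrium, and no equilibrium involves a wrong report.

Their proof treats these two claims separately. For the second, it divides the outcomes into thirteen classes and writes Alice's equilibrium condition in terms of their probabilities. It then eliminates the cryptographic failures through two conditional estimates, determines the signs of the resulting coefficients, and compares with the corresponding inequality for Bob.

We replace this analysis by two observations.
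\begin{enumerate}
\item \emph{Add the two agents' gains from switching to honesty.} The sum involves only the total payment, so it no longer matters who wins a dispute. All that matters is whether zero, one or two reports are wrong.
\item \emph{Charge luck to effort.} An agent can profit from guessing a hash value or from finding a collision. In each case the expected profit is at most half of the effort spent outside honest work. Both events therefore drop out, and no error probability enters the game-theoretic argument.
\end{enumerate}
The result is a single inequality (Lemma~\ref{lem:key}). Applied to an equilibrium, it shows that nobody reports wrongly. Applied to a profile with one honest agent, it shows that the other has no profitable deviation.

We use no lemma of~\cite{KPST}. From its model we use three assumptions: unpredictability of the hash function (A1), absence of collisions within the correct Merkle tree (A2), and minimality of the honest effort (A3). Section~\ref{sect:model} explains how they arise from the hypotheses of~\cite{KPST} and shows that they can hold together.

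\subsection{Related Work}
\paragraph{Outsourced computation literature}
The mechanism, the model and the theorem are due to~\cite{KPST}, and we know of no other proof. Our Lemma~\ref{lem:ap} is a condensed version of the combinatorial argument in their Lemma~2; the simplification lies in the remaining steps. MRM combines prisoner's-dilemma payments~\cite{BCEJKL,DWAMM} with refereed games~\cite{FK} and their implementation by Merkle trees~\cite{CRR}.

\paragraph{Equilibrium uniqueness literature}
Summing the players' deviation gains is a classical device, going back to Nikaid\^o and Isoda~\cite{NI}. Sandomirskiy and Wincelberg~\cite[Sect.~4]{SW} show that a weighted inequality of this kind characterizes the finite games whose coarse correlated equilibrium is unique and pure. We verify such an inequality for MRM directly, with equal weights.

\paragraph{Random oracle literature}
Tracing a Merkle tree through an agent's oracle queries, as in Lemma~\ref{lem:guess}, is standard~\cite{Micali,BCS}. Bounds in terms of an adversary's expected number of queries, as in Lemma~\ref{lem:collision}, are developed by Jaeger and Tessaro~\cite{JT}. We prove the two elementary estimates that we need.

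\section{Preliminaries}
The program $\M$ is a Turing machine, together with its input, that runs within time $T$ and space $S$. Its \emph{computation table} has $T$ rows, which list its successive configurations. Row $i$ is cut into blocks $b_{i1},b_{i2},\dots$. For $i>1$, the block $b_{ij}$ is determined by $b_{(i-1)j}$ and its neighbors in row $i-1$. The machine halts in row $t^*$. The block $b_{t^*1}$ holds the halting state and the answer $a^*$, and later rows are blank.

Let $H$ be a hash function with security parameter $n$ and output length $\ell\ge n$. Its random key is suppressed in the notation, and it is accessible only as an oracle. Logarithms are to base $2$.

\begin{definition}[Merkle tree of the table]
The Merkle tree is a binary tree with the blocks at the bottom, ordered row by row from left to right. Each block is the only child of its parent, and row $i$ consists of the blocks below a node $r_i$. The \emph{value} of a block is its content. The \emph{input} of any other node is the concatenation of its children's values, and its value is the hash of its input.
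\end{definition}

We call the values and inputs obtained from the correct table \emph{true}. We write $X$ for the set of true inputs and $r^*$ for the true value of the root. Both depend on $H$. We assume the following.
\begin{description}
\item[(A1)] Conditioned on the values of $H$ at any set of at most $2^{n/2}$ points, its value at another point equals any given string with probability at most $2^{1-n}$.
\item[(A2)] Distinct strings in $X$ have distinct hash values.
\end{description}

\section{Minimal Refereed Mechanism}
We recall the mechanism of~\cite{KPST}. Alice and Bob receive $\M$ and access to $H$. Each privately submits a report $(a,t,r)$ with $1\le t\le T$. A report is \emph{right} if it equals $(a^*,t^*,r^*)$, and \emph{wrong} otherwise. If the reports coincide, each agent is paid $d_1(t)$. If they differ, the verifier runs the arbitration process $\AP$, and pays $d_2$ to each winner and nothing to a loser.

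\paragraph{Arbitration Process $\AP$}
The verifier asks the agents for the values of nodes. As is implicit in~\cite{KPST}, an agent is held to one well-formed value per node and to her report $(a,t,r)$: her root value is $r$, and her block $b_{t1}$ must show the answer $a$. She \emph{opens} a node by giving values for its children whose concatenation hashes to her value for the node. She opens a path by opening every node on it other than a block.

\begin{description}
\item[Equal roots.] Let $t=\min\{t^A,t^B\}$. If $t^A\ne t^B$, the verifier first checks that each agent shows a halting state in the first block of her claimed last row, and that the agent with the larger time shows none in $b_{t1}$. The first agent caught loses, and the other wins.

If nobody is caught, both are asked for $r_t$. If they agree on it, the winners are those who open the path from $r_t$ to $b_{t1}$. Otherwise the winners are those who open the path from the root to $r_t$.

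\item[Different roots.] The verifier descends from the root. Both agents must open the current node, and he then moves to the leftmost child on which they differ. If an opening fails, the process stops and only the agents who failed lose. Otherwise the descent reaches a block $b_{ij}$ on which they differ.

If $i=1$, the verifier computes $b_{ij}$ from the input of $\M$. If $i>1$, he asks for the blocks of row $i-1$ that determine $b_{ij}$, and computes it from them if the agents agree on them. In both cases an agent wins if her $b_{ij}$ matches his. If instead they differ on one of these blocks of row $i-1$, the winners are those who open the path from the root to that block.
\end{description}

\section{Mechanism Design Goals}
\begin{definition}[strategy, effort and utility]
A \emph{pure strategy} is a pair of halting deterministic oracle machines, one producing the report and one producing the replies in $\AP$. A \emph{mixed strategy} is a distribution over pure ones. An agent's \emph{effort} is the number of steps her machines take, where every oracle call and every message takes a step of its own. Her \emph{utility}, $\mu^A(s^A,s^B)$ or $\mu^B(s^A,s^B)$, is her expected payment minus her expected effort.
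\end{definition}

The \emph{absolutely truthful strategy} $\tau$ builds the true tree, submits the right report, and gives true values in $\AP$.

\begin{definition}[strong truthfulness]
A strategy is \emph{truthful} if its report is right with probability $1$. MRM is \emph{strongly truthful} if $(\tau,\tau)$ is a Nash equilibrium and every Nash equilibrium, pure or mixed, consists of truthful strategies.
\end{definition}

Following~\cite{KPST}, let $M(i)$ be the minimum effort needed to compute the first $i$ rows and the Merkle tree; it is nondecreasing in $i$. The strategy $\tau$ spends $m:=M(t^*)$ on its report, so $|X|\le m$, and it spends at most $M_{ap}$ in $\AP$. Put $M_c:=M(T)$ and $K:=M_c+M_{ap}$. We use the minimality of $m$ in the following form.
\begin{description}
\item[(A3)] An agent who queries every string in $X$ and then submits the right report has spent at least $m$ steps, not counting her oracle calls at strings outside $X$.
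\end{description}

\section{Strong Truthfulness of MRM}
\begin{theorem}[{Theorem~1 of~\cite{KPST}, with explicit constants}]\label{thm:main}
Let $\M$ be any program, assume \textup{(A1)--(A3)}, and let $n>2\log(M_c+M_{ap})+10$. Then there exists $b$ such that MRM with
\[
d_1(t)=M(t)+b,\qquad d_2=2(M_c+M_{ap})+2b
\]
is strongly truthful. Every $b$ with $M_{ap}<b\le 2^{n/2-4}-K$ has this property, for example $b=K$.
\end{theorem}

Fix $b$ in this range, and note that
\begin{equation}\label{eq:size}
m\le d_2\le 2^{n/2}/8.
\end{equation}
The proof has four steps. Lemma~\ref{lem:ap} describes the outcome of $\AP$, Lemmas~\ref{lem:guess} and~\ref{lem:collision} charge luck to effort, and Lemma~\ref{lem:key} is the main inequality.

\begin{lemma}\label{lem:ap}
An agent who plays $\tau$ wins whenever $\AP$ is run. If $\AP$ has two winners, then the verifier has hashed two distinct strings to the same value.
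\end{lemma}
\begin{proof}
True values pass every test, and a block computed from true blocks is true. This gives the first claim.

For the second, it suffices to find a downward path, opened by both agents, such that they agree on its top node and differ on its bottom node. The last node of the path on which they agree then has two inputs with the same hash.

Suppose the roots are equal. If the agents differ on $r_t$, take the path from the root to $r_t$. Otherwise take the path from $r_t$ to $b_{t1}$: they differ on this block, in the halting state if $t^A\ne t^B$ and in the answer if $t^A=t^B$.

Suppose the roots differ. The two versions of $b_{ij}$ cannot both match the verifier's, so both agents opened the path to a block of row $i-1$ on which they differ. This path leaves the verifier's descent at a left child. The descent passed over that child, so the agents agree on it. Take the path from there to the block.
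\end{proof}

Now fix a pure profile $(s^A,s^B)$, so that $H$ is the only source of randomness. Call a right report \emph{earned} if its author queried all of $X$ before submitting it, and \emph{guessed} otherwise. An agent's \emph{excess effort} is her effort minus $m$ if her report is earned, and her whole effort otherwise. It is nonnegative by (A3). Let $w$ be the number of wrong reports, $g$ the number of guessed reports, and $z$ the sum of the two excess efforts. Then
\begin{equation}\label{eq:effort}
\text{total effort}=(2-w-g)\,m+z.
\end{equation}

\begin{lemma}\label{lem:guess}
$m\,\E[g]\le\frac12\E[z]$.
\end{lemma}
\begin{proof}
Fix an agent, and condition on the oracle answers she receives before reporting. They determine her $q$ queries, her reported root $r$, and her effort $e\ge q+1$ up to that point. They also determine whether she queried all of $X$, because in that case they determine the whole tree. If she did, her report is not guessed. If she did not, her excess effort is at least $e$, so it suffices to show that her report is right with probability at most $e/(2m)$. We may assume $e<2m$.

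Let $R$ consist of $r$ and the two halves of each of her queries of length $2\ell$, so $|R|\le 2e$. Take a highest node whose true input she did not query. If her report is right, the true value of this node lies in $R$: either the node is the root, or she queried its parent's true input. Evaluating the tree from the bottom up reveals $H$ at no more than $m$ new points. By (A1) and \eqref{eq:size}, the probability that one of the new values lies in $R$ is at most $m\cdot 2e\cdot 2^{1-n}\le e/(2m)$.
\end{proof}

\begin{lemma}\label{lem:collision}
$d_2\Pr(\text{two winners})\le\frac12\E[z]$.
\end{lemma}
\begin{proof}
First reveal $H$ on $X$, and then run the game. Let $y$ be the number of further points at which the agents or the verifier evaluate $H$. Each string hashed by the verifier is one agent's input for some node, and we charge it to her reply for the first child of that node. Replies and calls outside $X$ are excess effort by (A3), so $y\le z$.

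If there are two winners, then by Lemma~\ref{lem:ap} and (A2) one of the $y$ new values repeats an earlier value. The earlier values determine whether a $j$-th new point exists and which point it is. For $j\le4d_2$ there are at most $5d_2$ of them. By (A1) and \eqref{eq:size}, the $j$-th new value is then a repeat with conditional probability at most $5d_2\cdot2^{1-n}\le 1/(4d_2)$. With Markov's inequality, this gives
\[
\Pr(\text{two winners})\le\sum_{1\le j\le4d_2}\frac{\Pr(y\ge j)}{4d_2}+\Pr(y>4d_2)\le\frac{\E[y]}{2d_2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:key}
Every profile $(s^A,s^B)$, pure or mixed, satisfies
\[
\bigl[\mu^A(\tau,s^B)-\mu^A(s^A,s^B)\bigr]+\bigl[\mu^B(s^A,\tau)-\mu^B(s^A,s^B)\bigr]\ \ge\ (b-M_{ap})\,\E[w].
\]
\end{lemma}
\begin{proof}
By averaging, we may assume that the profile is pure. We may also assume $\E[z]<\infty$, since otherwise the left side is $+\infty$.

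The strategy $\tau$ nets $b$ against a right report. By Lemma~\ref{lem:ap}, it nets at least $d_2-m-M_{ap}$ against a wrong one. An agent's report does not depend on her opponent's strategy, so
\[
\mu^A(\tau,s^B)+\mu^B(s^A,\tau)\ge\E[D(w)],\qquad D(w):=(2-w)\,b+w\,(d_2-m-M_{ap}).
\]

Under $(s^A,s^B)$, the verifier pays $2(m+b)$ in total if $w=0$. If $w\ge1$, he pays at most $d_2$, because $2d_1(t)\le d_2$, except that he pays another $d_2$ when there are two winners. Subtracting \eqref{eq:effort}, we obtain
\[
\mu^A(s^A,s^B)+\mu^B(s^A,s^B)\le\E[W(w)]+\bigl(m\,\E[g]+d_2\Pr(\text{two winners})-\E[z]\bigr),
\]
where $W$ is given in the table below. The term in parentheses is at most $0$ by Lemmas~\ref{lem:guess} and~\ref{lem:collision}.
\begin{center}
\begin{tabular}{cccc}
\toprule
$w$ & $D(w)$ & $W(w)$ & $D(w)-W(w)$\\
\midrule
$0$ & $2b$ & $2b$ & $0$\\
$1$ & $b+d_2-m-M_{ap}$ & $d_2-m$ & $b-M_{ap}$\\
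$2$ & $2(d_2-m-M_{ap})$ & $d_2$ & $2b+2(M_c-m)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $D(w)-W(w)\ge(b-M_{ap})\,w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s^B=\tau$ in Lemma~\ref{lem:key}. The second bracket vanishes, so $\mu^A(\tau,\tau)\ge\mu^A(s^A,\tau)$ for every $s^A$. The same holds for Bob, so $(\tau,\tau)$ is a Nash equilibrium. At any Nash equilibrium, both brackets are at most $0$. Since $b>M_{ap}$, this forces $\E[w]=0$, so both strategies are truthful.
\end{proof}

Our range allows a surplus $b$ just above the cost $M_{ap}$ of an arbitration. A remark in~\cite{KPST}, separate from the theorem, says that $b$ can approach $0$ with the error probabilities. We do not claim this.

\section{On the Assumptions and Other Notions of Equilibrium}\label{sect:model}
The proof above does not depend on this section.

\paragraph{Relation to the original hypotheses}
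The hash function in~\cite{KPST} is assumed to be a random oracle, which gives (A1). It is also assumed to be collision-resistant for each key separately: an algorithm running in time $t$ finds a collision with probability at most $t^2/2^n$ over its own coins. This gives (A2) when $n>2\log K+C$ for a large constant $C$. Indeed, if (A2) failed for some key, the algorithm that builds the tree and prints the inputs of the two offending nodes would succeed with probability $1$ in time $O(K)$.

Assumption (A3) is our precise reading of the minimum effort $M(t^*)$. Its clause about calls outside $X$ is not written out in~\cite{KPST}, and we use it only in Lemma~\ref{lem:collision}. If per-key collision resistance is granted in full, the clause is unnecessary. A play with two winners then yields a deterministic collision finder running in time $O(K+z)$. For $b=K$ and large $C$ this forces $z\ge2d_2$, and Lemma~\ref{lem:collision} follows at once. We avoid this shortcut because, read literally, it excludes even machines with a built-in collision, which no compressing function can do.

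\paragraph{The assumptions can hold together}
Under \eqref{eq:size}, a uniformly random function conditioned on (A2) satisfies (A1). To see this, fix values at $q\le2^{n/2}$ points that are compatible with (A2), and evaluate the tree using uniform values at new points. With probability at least $1-m(3q+m)/2^n\ge\frac12$, every new value differs from all earlier values and from both halves of each fixed point. On this event, a collision in the tree could involve only nodes whose inputs are determined by the fixed values, and compatibility excludes that. So (A2) has conditional probability at least $\frac12$, and conditioning on it at most doubles any probability.

For this oracle, (A3) holds if, for example, effort counts oracle calls and messages, blocks do not have length $2\ell$, and $\tau$ hashes once for each distinct subtree. In that case $m=|X|+1$.

\paragraph{The role of (A2)}
With this measure of effort and an unconditioned random function, the exact conclusion of the theorem fails whenever $t^*\ge2$. With positive probability, the nodes $r_{t^*-1}$ and $r_{t^*}$ have the same true value. Alice can follow $\tau$ except on this event, where she reports $(a^*,t^*-1,r^*)$ and presents row $t^*$ as row $t^*-1$. She then wins alongside an honest Bob and gains at least $d_2-M_{ap}-d_1(t^*)>0$.

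An approximate statement holds under (A1) and (A3) alone. By (A1), assumption (A2) fails with probability at most $m^2/2^n$, so Lemmas~\ref{lem:collision} and~\ref{lem:key} hold up to an additive error of $d_2m^2/2^n$. For $b=K$, every Nash equilibrium therefore satisfies $\E[w]\le4K^2/2^n$.

\paragraph{Correlated play}
Lemma~\ref{lem:key} holds for each pure profile, so it can be averaged over any joint distribution of profiles that is independent of $H$. Under the hypotheses of Theorem~\ref{thm:main}, both reports are thus right with probability $1$ in every coarse correlated equilibrium~\cite{MV} as well.

\end{document}
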